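# Asymptotically efficient policies for Markov decision models with slower-than-hyperbolic discounting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finite communicating Markov decision processes whose law is unknown, and is drawn from a prior on a compact family of models with a common transition graph. We ask which discount functions make the exactly optimal policies learn at the best possible rate. Let $f(n)=\exp(-\log^s(n+1))$ with $0<s<1/2$, and take any prior for which the optimal discounted loss is finite. We prove that the undiscounted regret is at most $(c^++o(1))\log n$ at almost every model that has a strictly optimal stationary policy. The constant $c^+$ equals the Graves–Lai lower bound in finite families, and almost everywhere in polynomially parametrized families with a prior density. For finite families of such models, and discount functions with a nonincreasing rate that satisfy a mild tail condition, the bound is always attained if and only if $f$ decays more slowly than every hyperbolic function.

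**Keywords.** Markov Decision Processes, General Discounting Function, Hyperbolic Discounting, Adaptive Control, Asymptotic Efficiency

## 1. INTRODUCTION

The discount function of a Markov decision process (MDP) determines how optimal policies behave in the long run. With a constant discount factor, a stationary policy is optimal [14]. With finitely many factors, Feinberg and Shwartz [7] obtained optimal policies that are stationary from some time onward. Carmon and Shwartz [5] extended this to infinite sums of exponentials, which they called exponentially representable. They were motivated by learning curves and by preferences with a decreasing discount rate, and they noted that the hyperbolic functions fall outside their class.

In those works the model is known. When it has to be learned, settling on a stationary rule is dangerous: with a constant discount factor, the optimal policy may keep a wrong action forever [15]. A policy that learns reliably must in general keep departing from the best stationary rule, and by time $n$ the departures cost at least $(c+o(1))\log n$. The constant $c$ was found by Lai and Robbins [12] for bandits, and by Agrawal, Teneketzis and Anantharam [1], Graves and Lai [9], and Burnetas and Katehakis [4] for controlled chains. Boone and Maillard [3] treat communicating models. The policies that attain such bounds are built for the purpose, from tests, indices and forced exploration.

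Less is known about policies that simply maximize expected reward under a prior. Hutter [10] proved, for countable classes of ergodic MDPs and summable discount functions with $f(n+1)/f(n)\to1$, that their normalized value approaches that of an informed controller. Fudenberg and He [8] obtain uniformly vanishing normalized regret as a constant discount factor tends to one. For bandits with a known horizon, Lai [11] found the asymptotic Bayes risk, and Lattimore [13] showed that the optimal policy for two Gaussian arms has regret of the right order. Lattimore also asked which prior to put on an unknown horizon, and suggested a power law. A prior on the horizon is a discount function, and a power law is hyperbolic discounting.

We show that one fixed discount function, chosen without reference to the model or the prior, leads to the optimal constant under the conditions of Theorem 1.5. The prior may link the unknown laws of different actions, so linear and other structured models are included. Such a function has to be very patient. For finite families and nonincreasing rates we find the exact threshold, and every hyperbolic function is on the wrong side of it.

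The rest of this section gives the definitions and the results. Section 2 derives the upper bounds from optimality. Section 3 examines the constants and the finiteness of the criterion. Section 4 presents the example that fixes the threshold.

### 1.1 Markov Decision Processes with an unknown law

Let $\mathbf X$ be a finite state space with finite action sets, and let $\mathbf Z$ be the set of state–action pairs. Each pair has finitely many *outcomes*, and an outcome specifies a reward in $[0,1]$ and the next state. A *model* $q=(q_z)_{z\in\mathbf Z}$ assigns to each pair a distribution on its outcomes. It determines mean rewards $r_q(z)$ and transition probabilities $p_q(y|z)$. We measure distances between models in the maximum norm.

The initial state is fixed. At time $t=0,1,\dots$ the pair is $z_t=(x_t,a_t)$ and the reward is $r_t$. A policy may randomize and may use all past actions and outcomes, but it does not see $q$. Stationary policies are understood to be deterministic.

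A *family* is a compact set $\Theta$ of models in which the same transitions have positive probability and every state can be reached from every other. With a single state this is a bandit problem, and $\Theta$ can be any compact set of models. Choosing actions uniformly at random will be called *walking*. It gives an irreducible chain, whose mean hitting times are bounded on $\Theta$ by some $D$.

The optimal average reward $g(q)$ does not depend on the state, and there is a function $h_q$ for which the *gaps*

$$\Delta_q(z)=g(q)+h_q(x)-r_q(z)-\sum_y p_q(y|z)h_q(y),\qquad z=(x,a),\tag{1}$$

are nonnegative [14]. Stopping a walk at a hitting time shows that any such $h_q$ has span at most $D$. We choose $h_q$ to be Borel in $q$. The *regret* of a policy is $R_q(n)=ng(q)-\mathbb E_q\sum_{t<n}r_t$. By (1),

$$\Big|R_q(n)-\mathbb E_q\sum_{t<n}\Delta_q(z_t)\Big|\le D.\tag{2}$$

For a positive nonincreasing function $f$ on $\{0,1,\dots\}$ put

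$$\lambda_n=1-\frac{f(n+1)}{f(n)},\qquad \Lambda_n=\sum_{t<n}\lambda_t,\qquad \Gamma_n=\sum_{t\ge n}\frac{f(t)}t\quad(n\ge1).$$

We call $\lambda_n$ the *discount rate*. Note that $\Lambda_n\le\log(f(0)/f(n))$.

**Definition 1.1.** *A positive nonincreasing function $f$ is* admissible *if $\Gamma_1<\infty$ and $\Gamma_n=o(f(n)\log n)$.*

**Example 1.2.** Geometric functions and the hyperbolic functions $(1+\alpha n)^{-\gamma}$, $\alpha,\gamma>0$, have $\Gamma_n=O(f(n))$, so they are admissible. For the latter, $\Lambda_n\sim\gamma\log n$. The function

$$f_s(n)=\exp\big(-\log^s(n+1)\big),\qquad 0<s<1,$$

has a decreasing rate. It is admissible, since comparison with $\int e^{-v^s}dv$ gives $\Gamma_n=O(f_s(n)\log^{1-s}n)$.

Let $\mu$ be a prior on $\Theta$. We write $\mathbb E$ for expectation when $q$ is drawn from $\mu$, and $\mathcal F_n$ for the history before the action at time $n$. For admissible $f$, the *loss* of a policy is

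$$L(\pi)=\lim_{N\to\infty}\mathbb E\sum_{t<N}f(t)\big(g(q)-r_t\big).\tag{3}$$

Summation by parts shows that $\sum_{t\ge n}f(t)(h_q(x_{t+1})-h_q(x_t))$ converges uniformly and is at most $Df(n)$ in absolute value. Hence the limit (3) exists in $(-\infty,\infty]$. Moreover, given $\mathcal F_n$, the loss incurred from time $n$ onward is within $Df(n)$ of

$$\mathbb E\Big[\sum_{t\ge n}f(t)\Delta_q(z_t)\,\Big|\,\mathcal F_n\Big].\tag{4}$$

The same decomposition shows that $L$ is lower semicontinuous on the compact set of policies, so it attains its minimum. A policy is *optimal* if it minimizes $L$ and the minimum is finite.

For summable $f$, this just means maximizing $\mathbb E\sum f(t)r_t$. For other $f$, the partial sums of an optimal policy catch up with those of every other policy. As in [5], all rewards are valued from time 0.

Let $\Phi$ be the set of stationary policies with a single recurrent class. For $\phi\in\Phi$, the gain $g_\phi(q)$, the bias $h_{\phi,q}$ and the stationary law $\nu_{\phi,q}$ on $\mathbf Z$ are continuous in $q\in\Theta$. The support $\mathbf Z_\phi$ of $\nu_{\phi,q}$ does not depend on $q$. Averaging (1) gives

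$$\rho_\phi(q):=g(q)-g_\phi(q)=\sum_z\nu_{\phi,q}(z)\Delta_q(z).\tag{5}$$

**Definition 1.3.** *A model $\theta$ is* regular *if some $\phi\in\Phi$ is strictly optimal: $\rho_\phi(\theta)=0$, and with $h_\theta=h_{\phi,\theta}$ we have $\Delta_\theta(x,a)>0$ for all $a\ne\phi(x)$.*

For a bandit, this says that the best arm is unique.

### 1.2 The main results

Fix a regular $\theta$ and its policy $\phi$. A *flow* is a vector $m\ge0$ on $\mathbf Z$ such that $\sum_a m(y,a)=\sum_z m(z)p_\theta(y|z)$ for all $y$. Its *cost* is $\sum_z m(z)\Delta_\theta(z)$. Its information against $q$ is

$$K_m(q)=\sum_z m(z)\,\mathrm{KL}(\theta_z\|q_z),\qquad 0\cdot\infty=0.$$

Put $\Theta_\phi=\{q\in\Theta:\rho_\phi(q)>0\}$. Let $\mathbf B(\theta)$ consist of the models in $\Theta_\phi$ that agree with $\theta$ on $\mathbf Z_\phi$. In these models $\phi$ is not optimal, but following $\phi$ does not reveal this. The Graves–Lai constant is

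$$c(\theta)=\inf\{\text{cost of } m:\ m\text{ is a flow and }K_m\ge1\text{ on }\mathbf B(\theta)\}.$$

Define $\mathbf B^+(\theta)$ and $c^+(\theta)$ in the same way, with the closure of $\Theta_\phi$ in place of $\Theta_\phi$.

The benchmark is the following known bound [1, 9, 3]. Section 3 gives a short proof in our notation.

**Theorem 1.4.** *Suppose a policy has $R_q(n)=o(n^\delta)$ for all $q\in\Theta$ and $\delta>0$. Then $\liminf R_\theta(n)/\log n\ge c(\theta)$ at every regular $\theta$.*

**Theorem 1.5.** *Let $f=f_s$ with $0<s<1/2$. Take any family, and any prior $\mu$ for which some policy has finite loss. Then every optimal policy has $R_q(n)\le n^{o(1)}$ for $\mu$-almost every $q$, and*

$$\limsup_{n\to\infty}\frac{R_\theta(n)}{\log n}\le c^+(\theta)\qquad\text{for $\mu$-almost every regular }\theta.$$

By Lemma 3.1, $c^+=c$ in finite families, and almost everywhere in polynomially parametrized families with a prior density. Lemma 3.2 gives conditions for finite loss. For example, let $\Theta$ be semialgebraic and let $\mu$ have a bounded density, which need not be of product form. Then optimal policies exist, and their regret is at most $(c(\theta)+o(1))\log n$ at almost every regular $\theta$.

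In a finite family of regular models, call a policy *efficient* if $R_\theta(n)/\log n\to c(\theta)$ for every $\theta\in\Theta$.

**Theorem 1.6.** *Let $f$ be admissible. Consider finite families of regular models, with priors that charge every model.*

*(a) Optimal policies exist. For each of them and each $\varepsilon>0$ there is a $C$ such that*

$$R_\theta(n)\le(c(\theta)+\varepsilon)\log n+C(1+\Lambda_n)\qquad\text{for all }\theta\in\Theta,\ n\ge1.\tag{6}$$

*If $\Lambda_n=o(\log n)$, every optimal policy is efficient.*

*(b) Suppose the discount rate is nonincreasing. Then optimal policies are efficient for all such families and priors if and only if $f(n)=n^{-o(1)}$.*

These results are the counterpart of eventual stationarity for an unknown law. By (2), the regret at a regular model is, up to a constant, the expected number of departures from the stationary policy $\phi$, each weighted by its gap.

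## 2. OPTIMAL POLICIES

We do not solve the optimality equation. Instead we interrupt an optimal policy, follow $\phi$ for as long as fresh experiments confirm it, and resume the original policy if they do not. The gaps are nonnegative and $f$ is nonincreasing, so postponing the original policy does not increase (4). This bounds the discounted gaps after every history. A weighted sum of these bounds then removes the discount. Confirming a guess by the most informative experiment is an idea of Chernoff [6], and it also underlies the schemes in [1, 9].

Fix an admissible $f$, an optimal policy $\pi$, a regular $\theta$ with its policy $\phi$, and $0<\varepsilon<1/4$. Write $\rho=\rho_\phi$. Constants $C$ may depend on these data and on $\Theta$ and $\mu$, but not on $q$, on the time, or on the parameters $k$ and $S$ below.

By continuity, there is a closed ball $U_0$ in $\Theta$ around $\theta$ on which $\rho=0$, on which we may and do take $h_q=h_{\phi,q}$, and on which

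$$(1+\varepsilon)^{-1}\Delta_\theta\le\Delta_q\le(1+\varepsilon)\Delta_\theta.\tag{7}$$

The stationary law of the walk is a strictly positive flow. Since $\theta\notin\overline{\Theta_\phi}$, a large multiple of this flow shows that $c^+(\theta)<\infty$. Set

$$c_1=c^+(\theta)+\varepsilon,\quad c_2=\frac{1+\varepsilon}{1-2\varepsilon}\,c_1,\quad c_3=e^{2\varepsilon}(1+\varepsilon)c_2,\quad c_4=(1+\varepsilon)c_3.$$

Then $c_4\to c^+(\theta)$ as $\varepsilon\to0$.

The first lemma says that the past behavior of a policy with small regret is itself evidence about $\phi$. Let $2\kappa$ be the minimum of $\nu_{\phi,q}(z)$ over $q\in\Theta$ and $z\in\mathbf Z_\phi$. For a finite interval of times $\mathcal I$, let $\mathcal E(\mathcal I)$ be the event that every pair in $\mathbf Z_\phi$ is used at least $\kappa|\mathcal I|$ times during $\mathcal I$.

**Lemma 2.1.** *For every policy and every $q\in\Theta$,*

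$$\rho(q)\,\mathbb P_q(\mathcal E(\mathcal I))+1_{U_0}(q)\,\mathbb P_q(\mathcal E(\mathcal I)^c)\le\frac C{|\mathcal I|}\Big(1+\mathbb E_q\sum_{t\in\mathcal I}\Delta_q(z_t)\Big).$$

*Proof.* By (5), some pair in $\mathbf Z_\phi$ has gap at least $\rho(q)$. So on $\mathcal E(\mathcal I)$ the gaps add up to at least $\kappa|\mathcal I|\rho(q)$. This bounds the first term.

Let $q\in U_0$ and $z=(x,\phi(x))\in\mathbf Z_\phi$, and let $P$ be the transition matrix of $\phi$ under $q$. The equation $v-Pv=1_{\{x\}}-\nu_{\phi,q}(z)$ has a solution bounded uniformly in $q$. Sum it along the path. The number of uses of $z$ during $\mathcal I$ is then

$$\nu_{\phi,q}(z)|\mathcal I|+M+O(1+A),$$

where $M$ is a sum of $|\mathcal I|$ bounded martingale differences and $A$ counts the times in $\mathcal I$ with $a_t\ne\phi(x_t)$. The inequalities of Chebyshev and Markov show that this number is below $\kappa|\mathcal I|$ with probability at most $C(1+\mathbb E_qA)/|\mathcal I|$. By (7) and regularity, $A\le C\sum_{t\in\mathcal I}\Delta_q(z_t)$. □

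A *trial* applies a fixed randomized rule for $\ell$ steps, and succeeds or fails according to what it observes. Trials are run one after another, possibly with pauses between them. An *alarm* is raised at the first $i$ for which more than $\zeta i$ of the first $i$ trials have failed.

**Lemma 2.2.** *There exist a trial, numbers $I\ge1$ and $\zeta>0$, and a closed ball $U\subset U_0$ around $\theta$ of radius $u>0$, with the following properties, whatever the states from which the trials start.*

1. *If $q\in U$, the expected sum of the gaps in a trial is at most $c_1I$, and the probability that an alarm is ever raised is at most $\varepsilon$.*
2. *If $q\notin U_0$, the probability of no alarm in $i$ trials is at most $2^{-i}$.*
3. *If $\rho(q)>0$, that probability is at most $e^{-(1+\zeta)Ii}$.*
4. *$\mu\{u<\|q-\theta\|\le u+\delta\}\le C\delta$ for all $\delta>0$.*

*Proof.* Take a flow of cost less than $c_1$ with $K_m\ge1$ on $\mathbf B^+(\theta)$. Scale it up slightly and add a small positive flow. We obtain $m>0$, still of cost less than $c_1$, with $K_m>1+4\zeta$ on $\mathbf B^+(\theta)$ for some $0<\zeta\le1/4$.

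Adding $T\nu_{\phi,\theta}$ to $m$ costs nothing. As $T\to\infty$, it sends $K_m(q)$ to infinity at every $q$ that differs from $\theta$ on $\mathbf Z_\phi$. Since $K_m$ is lower semicontinuous, compactness allows us to assume that $K_m>1+4\zeta$ on all of $\overline{\Theta_\phi}$. Also $K_m>0$ on $\overline{\Theta\setminus U_0}$, because $m>0$.

As $\delta\downarrow0$, the continuous functions

$$K_m^\delta(q)=\sum_z m(z)\sum_{o:\,\theta_z(o)>0}\theta_z(o)\log\frac{\theta_z(o)}{q_z(o)+\delta}$$

increase to $K_m$. So there are $\delta,\eta>0$ such that $K_m^\delta>1+4\zeta$ on $\overline{\Theta_\phi}$ and $K_m^\delta>\eta$ on $\overline{\Theta\setminus U_0}$.

In a trial, choose action $a$ in state $x$ with probability proportional to $m(x,a)$. Put $I=\ell/\sum_z m(z)$. Declare success if no outcome that is impossible under $\theta$ occurs, and the count of each $(z,o)$ is within $\delta'I$ of $I\,m(z)\theta_z(o)$.

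The logarithms in $K_m^\delta$ are bounded. We can therefore fix $\delta'>0$, independently of $\ell$, so that on a successful path the log-likelihood ratio of $\theta$ to $q$ is at least $(1+4\zeta)I$ for $q\in\Theta_\phi$, and at least $\eta I$ for $q\notin U_0$. In these two cases, success has probability at most $e^{-(1+4\zeta)I}$ and $e^{-\eta I}$ respectively.

Avoiding an alarm for $i$ trials requires at least $(1-\zeta)i$ successes, whose positions can be chosen in at most $2^i$ ways. Since $(1-\zeta)(1+4\zeta)\ge1+2\zeta$, properties 2 and 3 hold for large $\ell$.

Under $\theta$ the trial rule gives an irreducible chain, with stationary law proportional to $m$. As $\ell\to\infty$, the probability of failure tends to zero, and the expected sum of the gaps divided by $I$ tends to the cost of $m$. Choose $\varepsilon'>0$ with $\sum_{i\ge1}2^i(\varepsilon')^{\zeta i}\le\varepsilon$. Fix $\ell$ so large that, in addition, $I\ge1$, failure has probability less than $\varepsilon'$, and the expected sum is less than $c_1I$. The last two inequalities persist near $\theta$, which gives property 1 for all small $u$.

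Finally, the monotone function $u\mapsto\mu\{\|q-\theta\|\le u\}$ has a finite derivative almost everywhere. Taking $u$ at such a point gives property 4. □

Let $\mathcal I_0=\{0\}$ and $\mathcal I_j=[2^{j-1},2^j)$ for $j\ge1$, and write $\mathcal E_j=\mathcal E(\mathcal I_j)$. Define

$$\xi_j=\rho(q)1_{\mathcal E_j}+1_{U_0}(q)1_{\mathcal E_j^c},\qquad d_t=\Delta_\theta(z_t),$$

$$G_n=\sum_{t\ge n}f(t)d_t,\qquad J_n=\sum_{t\ge n}f(t)(n/t)^{1+\zeta}.$$

Unlike $\Delta_q(z_t)$, the variable $d_t$ is observable.

**Lemma 2.3.** *There is a $k_0$ such that for every integer $k\ge k_0$ there is a function $\chi\ge0$ on $\Theta$, with $\int\chi\,d\mu\le Ck^{-1/3}$, for which*

$$\mathbb E\big[1_U(q)(G_n-c_2\Gamma_n)\,\big|\,\mathcal F_n\big]\le C\,\mathbb E\big[kf(n)+\chi(q)\Gamma_n+e^{-k}J_n\xi_j\,\big|\,\mathcal F_n\big]\tag{8}$$

*whenever $2^j\le n<2^{j+1}$.*

*Proof.* Fix a history of positive probability at time $n$. It determines whether $\mathcal E_j$ occurred. Put $k'=k$ if it did, and $k'=k+\lceil\log(J_n/f(n))\rceil$ otherwise. Since $\log y\le k+e^{-k}y$,

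$$k'f(n)\le(2k+1)f(n)+e^{-k}J_n1_{\mathcal E_j^c},\qquad e^{-k'}J_n\le f(n)+e^{-k}J_n1_{\mathcal E_j}.\tag{9}$$

Modify $\pi$ after this history as follows.

- *Screening.* Walk until each pair has produced $k$ new outcomes. Let $\hat q$ be the empirical model formed from the first $k$ of each. If $\|\hat q-\theta\|>u+k^{-1/3}$, abort.
- *Confirmation.* Trials $1,\dots,k'$ are due at once, and trial $k'+1+i$ is due at time $ne^{iI}$, for $i\ge0$. Start each trial as soon as it is due and the preceding work is finished. In the pauses, follow $\phi$. If an alarm is raised, abort.
- *Resumption.* After aborting, walk back to $x_n$. Then continue $\pi$ from the fixed history, ignoring everything observed during the interruption.

By Hoeffding's inequality, $\mathbb P_q(\|\hat q-q\|>k^{-1/3})\le C\exp(-2k^{1/3})$. So for $k\ge k_0$ and $q\in U$, the probability of never aborting is at least $1-2\varepsilon$. Let $\chi(q)$ be the probability of passing the screening if $q\notin U$, and zero if $q\in U$. Property 4 gives $\int\chi\,d\mu\le Ck^{-1/3}$.

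Let $Q(q)$ be the expected discounted sum of the gaps during the interruption. We bound its three parts.

*Walking.* Screening and walking back take at most $Ck$ steps on average, and contribute at most $Ckf(n)$.

*Trials.* Since $f$ is nonincreasing,

$$I\sum_{i\ge1}f(\lceil ne^{iI}\rceil)\le\int_n^\infty f(\lceil v\rceil)\frac{dv}v\le\Gamma_n.$$

For $q\in U$, the trials therefore contribute at most $c_1\Gamma_n+Ck'f(n)$. For $q\in U_0\setminus U$ they contribute at most $C\chi(q)\Gamma_n+Ck'f(n)$. For $q\notin U_0$ their expected number is at most 2, so they contribute at most $Cf(n)$.

*Pauses.* These contribute nothing if $q\in U_0$. Suppose $q\notin U_0$. Under $\phi$, the gap at time $t$ equals $\rho(q)$ plus the expected decrease of $h_q-h_{\phi,q}$ in that step. The length of a pause is known when it begins. By summation by parts, a pause contributes at most $Cf(n)$ plus $\rho(q)$ times the sum of $f$ over the pause. The expected number of pauses is at most 2.

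If time $t$ lies in a pause, then more than $k'+I^{-1}\log(t/n)$ trials have ended without an alarm. When $\rho(q)>0$, property 3 bounds the probability of this by $e^{-k'}(n/t)^{1+\zeta}$. The pauses thus contribute at most $Cf(n)+\rho(q)e^{-k'}J_n$ in total.

Adding the three parts and using (9),

$$Q(q)\le c_1\Gamma_n1_U(q)+C\big(kf(n)+\chi(q)\Gamma_n+e^{-k}J_n\xi_j\big).\tag{10}$$

Let $V(q)$ be the expectation of $\sum_{t\ge n}f(t)\Delta_q(z_t)$ when $\pi$ is continued from the fixed history in model $q$. Its posterior mean is finite, because $L(\pi)<\infty$. After resumption, the gaps have the same law as under $\pi$, and they occur later. The corresponding quantity for the modified policy is therefore at most

$$Q(q)+\big(1-(1-2\varepsilon)1_U(q)\big)V(q).$$

The modification cannot reduce the loss, so by (4),

$$(1-2\varepsilon)\,\mathbb E[1_U(q)V(q)\,|\,\mathcal F_n]\le\mathbb E[Q(q)\,|\,\mathcal F_n]+2Df(n).$$

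Together with (7) and (10), this gives (8). □

Summing (8) with deterministic weights would bound only the average regret over $U$. To reach individual models, we use weights that increase when the accumulated gaps run ahead of $c_3\log n$. Put $\bar R(N)=D+\int R_q(N)\,\mu(dq)$.

**Lemma 2.4.** *Let $N\ge2$ and $k\ge k_0$. Let $S\ge1$ satisfy $\Gamma_n\le Sf(n)$ for $1\le n\le N$. Then*

$$\int_U\big(R_q(N)-c_4\log N\big)^+\mu(dq)\le C\Big[S+k\Big(1+\Lambda_N+\frac{\log N}S\Big)+\frac{\log N}{k^{1/3}}+e^{-k}\bar R(N)\Big].\tag{11}$$

*Proof.* Let $M=\max\{c_3,\max_z\Delta_\theta(z)\}$ and $\omega=\varepsilon/(MS)$. Define $F(y)=e^{\omega y}/\omega$ for $y\le0$, and $F(y)=y+1/\omega$ for $y\ge0$. Then $F(y)\ge y^+$. The derivative $F'(y)=\min\{1,e^{\omega y}\}$ is nondecreasing, and its logarithm is $\omega$-Lipschitz. Put

$$Y_n=\sum_{1\le t<n}\Big(d_t-\frac{c_3}t\Big),\qquad w_n=F'(Y_n)\ \ (1\le n<N),\qquad w_0=w_N=0.$$

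Write $\Sigma=\sum_{1\le t<N}w_t/t$, so that $\Sigma\le1+\log N$. Treat each step of $Y$ as a rise by $d_t$ followed by a fall by $c_3/t$. Since $\omega M\le\varepsilon$,

$$Y_N^+\le F(Y_N)\le\frac1\omega+e^\varepsilon\sum_{1\le t<N}w_td_t-e^{-\varepsilon}c_3\Sigma.\tag{12}$$

Let $v_n=w_n/f(n)$ and $W_n=(v_n-v_{n-1})^+$ for $1\le n\le N$. The weight $W_n$ is $\mathcal F_n$-measurable, and $W_N=0$. Since $v_t\le\sum_{n\le t}W_n$,

$$\sum_{1\le t<N}w_td_t\le\sum_nW_nG_n.\tag{13}$$

We need three bounds on these weights, each valid on every path. For $1\le t<N-1$ we have $w_t-w_{t+1}\le\omega c_3w_t/t\le\varepsilon w_t/(St)$. The total decrease of $w$, including its last step, is therefore at most $1+\varepsilon\Sigma/S$. Its total increase is the same.

First, $\sum_n(v_n-v_{n-1})\Gamma_n=\Sigma$ by summation by parts, and $(v_{n-1}-v_n)^+\le(w_{n-1}-w_n)^+/f(n)$. Hence

$$\sum_nW_n\Gamma_n\le(1+\varepsilon)\Sigma+S.\tag{14}$$

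Second, since $w_{n-1}\le1$,

$$W_n\le\frac{(w_n-w_{n-1})^+}{f(n)}+\frac1{f(n)}-\frac1{f(n-1)},\tag{15}$$

and so

$$\sum_nW_nf(n)\le2+\frac{\log N}S+\Lambda_N.\tag{16}$$

Third, consider the indices $n<N$ in the block $\mathcal I_{j+1}=[2^j,2^{j+1})$. Over these indices $w$ decreases by at most $2\varepsilon$ in total, so it increases by at most 2. By (15), $f(t)$ times the sum of their weights $W_n$ with $n\le t$ is at most 3. Therefore

$$\sum_{n\in\mathcal I_{j+1},\,n<N}W_nJ_n\le3\sum_{t\ge2^j}(2^{j+1}/t)^{1+\zeta}\le C2^j.\tag{17}$$

Lemma 2.1 and (2) give $\sum_{j:\,2^j<N}2^j\,\mathbb E\xi_j\le C(\log N+\bar R(N))$.

Now multiply (8) by $W_n$, sum over $n$, and take expectations. Write $[\,\cdots]$ for the bracket in (11). By (13), (14), (16) and (17),

$$\mathbb E\Big[1_U(q)\sum_{1\le t<N}w_td_t\Big]\le(1+\varepsilon)c_2\,\mathbb E[1_U(q)\Sigma]+C[\,\cdots].$$

Substitute this in (12). The terms in $\Sigma$ cancel by the choice of $c_3$, leaving $\mathbb E[1_U(q)Y_N^+]\le C[\,\cdots]$. Finally, (2) and (7) give $R_q(N)\le c_4\log N+(1+\varepsilon)\mathbb E_qY_N^++C$ for $q\in U$. □

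*Proof of Theorem 1.5.* The loss is finite, so $\mathbb E\sum_tf(t)\Delta_q(z_t)<\infty$. By (2), $R_q(N)=O(1/f(N))$ for almost every $q$, which is the first assertion. For the same reason, $f(N)\bar R(N)\le C$.

In (11), take $k=\lceil\log^s(N+1)\rceil$ and let $S$ be a large constant times $\log^{1-s}N$. Then $e^{-k}\le f(N)$ and $\Lambda_N\le k$. For large $N$, the right side of (11) is at most

$$C\big(\log^{1-s}N+\log^{2s}N+\log^{1-s/3}N\big)\le C\log^{1-\delta}N$$

for some $\delta>0$, since $s<1/2$. With $N_i=\lceil\exp(i^{2/\delta})\rceil$ we obtain

$$\sum_i\int_U\Big(\frac{R_q(N_i)}{\log N_i}-c_4\Big)^+\mu(dq)<\infty.$$

So the integrand tends to zero almost everywhere on $U$. By (2), $R_q$ is within $D$ of a nondecreasing function, and $\log N_{i+1}/\log N_i\to1$. Hence $\limsup R_q(n)/\log n\le c_4$ for almost every $q\in U$.

Fix a rational $c'$. Taking $\varepsilon$ small, we see that each regular $\theta$ with $c^+(\theta)<c'$ has a neighborhood on which the upper limit is at most $c'$ almost everywhere. Countably many of these neighborhoods cover all such $\theta$. The union of the exceptional sets over all rational $c'$ is null. □

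*Proof of Theorem 1.6(a).* Existence is Lemma 3.2(a) below. In a finite family $c^+=c$. Let $S$ be the largest of $1$, $\sqrt{\log N}$ and the ratios $\Gamma_n/f(n)$, $1\le n\le N$. By admissibility, both $S$ and $S^{-1}\log N$ are $o(\log N)$. Since $\mu\{\theta\}>0$, (11) gives, for each fixed $k\ge k_0$,

$$R_\theta(N)\le\big(c_4+Ck^{-1/3}+o(1)\big)\log N+Ck(1+\Lambda_N)+Ce^{-k}\bar R(N).\tag{18}$$

Average (18) over the finitely many $\theta$, with $k$ so large that $Ce^{-k}\le1/2$. This yields $\bar R(N)=O(\log N+\Lambda_N)$. Insert this bound in (18). Taking $\varepsilon$ small and then $k$ large gives (6).

If $\Lambda_n=o(\log n)$, then (6) bounds the upper limit of $R_\theta(n)/\log n$ by $c(\theta)$. It also verifies the hypothesis of Theorem 1.4, which bounds the lower limit. □

**Remark 2.5.** *Efficiency is compatible with a summable discount function, provided the rate is not monotone. Let $f(0)=1$, and let $f(n)=4^{-j^2}$ for $2^{(j-1)^2}\le n<2^{j^2}$, $j\ge1$. Then $f$ is summable, and both $\Lambda_n$ and $\Gamma_n/f(n)$ are $O(\sqrt{\log n})$. So Theorem 1.6(a) applies.*

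## 3. STRUCTURE OF THE CONSTANTS AND THE LOSS

We begin with the lower bound, which follows from the change-of-measure argument of [12, 9].

*Proof of Theorem 1.4.* Suppose $R_\theta(n)/\log n\to c'<\infty$ along a subsequence. Form the vector of expected numbers of uses of the pairs before time $n$ under $\theta$, divided by $\log n$. Subtract the largest multiple of $\nu_{\phi,\theta}$ that leaves it nonnegative, and call the result $m_n$. This vector satisfies the flow equations up to $1/\log n$, its cost tends to $c'$, and it vanishes at some point of $\mathbf Z_\phi$.

The $m_n$ are bounded. Otherwise a normalized subsequence would converge to a nonzero flow of cost zero. By regularity, that flow would be a positive multiple of $\nu_{\phi,\theta}$, and could not vanish anywhere on $\mathbf Z_\phi$. So we may assume that $m_n$ converges to a flow $m$ of cost $c'$.

Let $q\in\mathbf B(\theta)$ and $\mathcal E=\mathcal E([0,n))$. By Lemma 2.1, $\mathbb P_\theta(\mathcal E)\to1$ and $\mathbb P_q(\mathcal E)\le n^{-1+o(1)}$. As $q$ agrees with $\theta$ on $\mathbf Z_\phi$, the relative entropy of the two laws of the history is $K_{m_n}(q)\log n$. The data-processing inequality gives

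$$K_{m_n}(q)\log n\ge\mathbb P_\theta(\mathcal E)\log\frac1{\mathbb P_q(\mathcal E)}-\log2\ge(1-o(1))\log n.$$

If $m'$ is any strictly positive flow, then $m+m'\ge m_n$ eventually, so $K_{m+m'}\ge1$ on $\mathbf B(\theta)$. Letting $m'\to0$ shows that $c(\theta)\le c'$. □

Next we show that the closure in the definition of $c^+$ makes no difference in the usual parametric families.

**Lemma 3.1.** *Let the family $\Theta$ be the image of a compact semialgebraic subset of $\mathbb R^d$ under a polynomial map. Let $\mu$ be the image of an absolutely continuous distribution on that subset. Then $c^+(\theta)=c(\theta)$ for $\mu$-almost every regular $\theta$. In a finite family, equality holds at every regular $\theta$.*

*Proof.* The finite case is immediate. In general, $K_m$ is continuous as a map into $[0,\infty]$, so it suffices to show that $\mathbf B^+(\theta)$ is the closure of $\mathbf B(\theta)$.

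Fix $\phi\in\Phi$. Let $P$ be the projection $q\mapsto(q_z)_{z\in\mathbf Z_\phi}$, and let $T=P(\Theta)$. Gains are rational functions of the model, so $\Theta_\phi$ is semialgebraic. Hardt's theorem [2, Section 9.3] partitions $T$ into finitely many semialgebraic sets $T_i$, over each of which the pair $(\Theta,\Theta_\phi)$ is homeomorphic, compatibly with $P$, to the product of $T_i$ with a fixed pair of sets.

Let $T'$ be the union of the sets $\overline{T_i}\setminus T_i$. Its dimension is smaller than that of $T$. If $P(\theta)\notin T'$, then the piece containing $P(\theta)$ is a neighborhood of it in $T$. The product structure then shows that the fiber of $\overline{\Theta_\phi}$ over $P(\theta)$ is the closure of the fiber of $\Theta_\phi$, as required.

Compose $P$ with the parametrization. The generic rank of this polynomial map is at least $\dim T$, so it cannot send a nonempty open set into $T'$. The preimage of $T'$ is thus a semialgebraic set with empty interior, and it is null. □

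**Lemma 3.2.** *Some policy has finite loss in each of the following cases.*

*(a) The family is finite and $f$ is admissible.*

*(b) $f=f_s$ with $0<s<1$, and for some $C$ and $d$,*

$$\mu\{0<\rho_\phi\le\delta\}\le C\delta\log^d(1/\delta)\qquad(\phi\in\Phi,\ 0<\delta<1/2).\tag{19}$$

*Condition (19) holds if $\mu$ has a bounded density on the product of the outcome simplices. It also holds for bandits whose mean rewards are affine in a bounded parameter with a bounded density.*

*Proof.* In every model some member of $\Phi$ has gain $g(q)$: take an optimal recurrent class and steer into it. We use successive elimination on $\Phi$.

Fix a horizon $n\ge2$. In phase $i\ge1$, run each surviving policy for $\lceil A4^i\log n\rceil$ steps. Then discard those whose average reward in the phase is more than $2^{1-i}$ below the best. There are $O(\log n)$ runs. If $A$ is large, the Poisson equation and Azuma's inequality show that, except with probability $O(1/n)$, every average in every phase $i$ is within $2^{-i}$ of the corresponding gain.

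On that event the best policies survive, and a policy with $\rho_\phi(q)>2^{2-i}$ does not survive phase $i$. So a policy with $\rho_\phi(q)>0$ runs for $O(\rho_\phi(q)^{-2}\log n)$ steps. A run of $\phi$ for $T$ steps has regret at most $T\rho_\phi(q)+C$. Therefore

$$R_q(n)\le C\log n\,\Big(1+\sum_{\phi:\,\rho_\phi(q)>0}\min\{n,1/\rho_\phi(q)\}\Big).$$

Restart this scheme with the successive horizons $2^{2^i}$. The resulting policy has $\bar R(n)=O(\log n)$ in case (a), and $\bar R(n)=O(\log^{d+2}n)$ in case (b). Summation by parts shows that its loss is finite.

It remains to check (19). In the bandit case, a positive $\rho_\phi$ equals one of finitely many nonzero affine functions, and (19) follows.

For the density case, recall that $g(q)$ is the value of the linear program that minimizes $g$ subject to nonnegativity of the expressions (1), with $h(x_0)=0$. The feasible set contains no line, because the walk is irreducible. So the minimum is attained at a vertex.

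By Cramer's rule, each positive gap at that vertex is a ratio of determinants, with a bounded denominator. The rows of the numerator belong to distinct pairs, and each row is affine in its own $q_z$. Formula (5) holds for these gaps too. Hence $\rho_\phi(q)>0$ implies $0<|H(q)|\le C\rho_\phi(q)$, where $H$ is one of finitely many nonzero polynomials that are affine in each free coordinate.

For such a polynomial in $d$ variables, $\{|H|\le\delta\}$ has volume $O(\delta\log^d(1/\delta))$ in the unit cube. This is clear for constants. Otherwise write $H=H_1y+H_0$ for a variable $y$ with $H_1\not\equiv0$. The section in $y$ has length at most $\min\{1,2\delta/|H_1|\}$. Integrating, and applying the induction hypothesis to $H_1$, gives the claim. □

## 4. A FAMILY WITH NO EFFICIENT OPTIMAL POLICY UNDER HYPERBOLIC DISCOUNTING

Under hyperbolic discounting the rate at time $n$ is of order $1/n$, and by (6) the regret is logarithmic. One might expect the constant to be optimal as well. The following example shows that it need not be, and that the term $\Lambda_n$ in (6) cannot be removed.

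There is one state, and there are two actions. Action $a$ pays $1/2$. Action $b$ always pays 0 in model 0. In model 1 it pays 1 with probability $3/4$, and 0 otherwise. Each model has prior probability $1/2$. Both are regular, and

$$c(0)=\frac1{2\log4},\qquad c(1)=0.$$

**Lemma 4.1.** *Let $f$ be admissible, with a nonincreasing rate. Every optimal policy in this family satisfies*

$$\Lambda_n\le8R_1(n)+2\lambda_{t_0}R_0(n)+t_0\qquad\text{for all }n,t_0\ge0.\tag{20}$$

*Proof.* A randomized optimal policy is a mixture of deterministic policies, almost all of which are optimal. Since (20) is linear in the regrets, it suffices to treat deterministic policies.

Once $b$ has paid 1, an optimal policy uses it forever. Let $T$ be the set of times at which the policy uses $b$ as long as $b$ has never paid 1, and let $N(t)=|T\cap[0,t)|$. Then

$$R_0(n)=\tfrac12N(n),\qquad R_1(n)=\tfrac14\sum_{t<n,\ t\notin T}4^{-N(t)},$$

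$$L=\tfrac14\sum_{t\in T}f(t)+\tfrac18\sum_{t\notin T}f(t)4^{-N(t)}.$$

Suppose $\tau\in T$ and $\tau+1\notin T$. Moving this use of $b$ to time $\tau+1$ lowers the first term of $L$ by $\frac14\lambda_\tau f(\tau)$. It raises the second by at most $\frac18f(\tau)4^{-N(\tau)}$. By optimality, $4^{-N(\tau+1)}\ge\lambda_\tau/2$.

Now let $t\notin T$, and apply this to the last $\tau\in T$ before $t$. Since the rate is nonincreasing, $4^{-N(t)}\ge\lambda_t/2$. The same holds trivially if there is no such $\tau$. So the times outside $T$ contribute at most $8R_1(n)$ to $\Lambda_n$. The times in $T$ contribute at most $t_0+\lambda_{t_0}N(n)$. □

*Proof of Theorem 1.6(b).* For a nonincreasing rate,

$$\Lambda_n\le\log\frac{f(0)}{f(n)}\le\frac{\Lambda_n}{1-\lambda_0}.$$

So $f(n)=n^{-o(1)}$ is equivalent to $\Lambda_n=o(\log n)$, and sufficiency is part (a).

Conversely, suppose that some optimal policy in the example is efficient. Taking $t_0=0$ in (20) gives $\Lambda_n=O(\log n)$, and hence $\lambda_n\to0$. Since $c(1)=0$, (20) also gives

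$$\limsup_{n\to\infty}\frac{\Lambda_n}{\log n}\le2\lambda_{t_0}c(0)$$

for every $t_0$. Letting $t_0\to\infty$ shows that $\Lambda_n=o(\log n)$. □

For $f(n)=(1+\alpha n)^{-\gamma}$, (6) gives $R_0(n)=O(\log n)$. Letting $n\to\infty$ and then $t_0\to\infty$ in (20), we find that every optimal policy has

$$\liminf_{n\to\infty}\frac{R_1(n)}{\log n}\ge\frac\gamma8>0=c(1).$$

The hyperbolic controller postpones each experiment slightly too long, and the delays add up to a logarithmic loss. The example does not exclude that hyperbolic discounting attains the lower bound for particular families and priors.
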